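# OPTIMAL MAHALANOBIS MATCHING: BIAS REDUCTION FOR SYMMETRIC LOG-CONCAVE COVARIATES AND VARIANCE REDUCTION FOR NORMAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Section 1 recalls that the theory of equal percent bias reduction makes the matched bias a multiple $\lambda$ of the initial bias, without showing that $|\lambda|\le1$. We study optimal pair matching without replacement, on squared Mahalanobis distance with a fixed covariance matrix, at arbitrary finite sample sizes. Section 2 reviews a representation of this matching by optimal transport. Section 3 proves that matching never increases the Mahalanobis length of the bias, provided both groups are symmetric about their means and the controls are log-concave or multivariate $t$ with finite variance. If the groups are also proportionally ellipsoidal and the distance uses their covariance, then $0\le\lambda\le1$. Section 4 treats two or more normal covariates with proportional covariance matrices and the same distance. There, compared with random subsampling, matching increases the variance of no linear outcome. Orthogonally to the discriminant, the percent reduction in variance is at least the percent reduction in bias. Section 5 shows that ellipsoidal symmetry alone is not enough, and that greedy matching can multiply the bias by an arbitrarily large factor even with normal controls.

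## 1. BACKGROUND

**1.1. Optimal Mahalanobis Matching.** A study has $n$ treated units with covariates $X_1,\dots,X_n\in\mathbb R^p$. Independently of these, it has $m>n$ controls $Y_1,\dots,Y_m$, drawn i.i.d. from a distribution $Q$ with finite variance. Let $\mu_t,\mu_c$ be the two population means, and let $\delta=\mu_t-\mu_c$ be the initial bias.

**Definition 1.** [Ros89] Given a positive definite matrix $S$, *optimal Mahalanobis matching* selects the injection $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$ that minimizes
$$\sum_i (X_i-Y_{\pi(i)})'S^{-1}(X_i-Y_{\pi(i)}).$$

Unless stated otherwise, $S$ is not random. The usual choice is the control covariance matrix $\Sigma_c$. After an affine change of coordinates we may take $S=I$ and $\mu_c=0$, so that $|\cdot|$ denotes Mahalanobis length.

Write $\bar X_t$, $\bar X_{mc}$ and $\bar X_{rc}$ for the means of the treated units, the matched controls and $n$ randomly chosen controls. Put $X_i=\delta+Z_i$, and hold fixed both $Q$ and the joint law of $(Z_1,\dots,Z_n)$. The *matched bias* is then a function of the initial bias,
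$$b(\delta)=E(\bar X_t-\bar X_{mc}).$$

**1.2. Equal Percent Bias Reduction.** A method is equal percent bias reducing (EPBR) when $b(\delta)=\lambda\delta$ for a scalar $\lambda$ [Rub76]. Rubin and Thomas [RT92a] proved this for affinely invariant methods and proportionally ellipsoidal distributions. They also decomposed the ratio
$$\frac{\operatorname{var}\,\theta\cdot(\bar X_t-\bar X_{mc})}{\operatorname{var}\,\theta\cdot(\bar X_t-\bar X_{rc})}\tag{1}$$
into a part along the discriminant and a part orthogonal to it. Rubin and Stuart [RS06] extended these results to certain mixtures.

These arguments use only symmetry. They apply equally to a method that picks the worst controls, so they cannot show that $|\lambda|\le1$ or that (1) is at most one. Evidence that matching helps has come from simulation [Rub80, GR93], from approximations for propensity scores [RT92b], and from large-sample theory [AI06, GR23]. Most recently, Jin [Jin26] showed that optimal matching leaves negligible imbalance in large samples when $p\le3$, the covariates are bounded, and controls are plentiful everywhere. When controls are scarce, bias can persist in the limit [Säv22].

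Our starting point is the thesis of Neel [Nee15], who asked what survives of EPBR outside the ellipsoidal model. His Section 3.2 assumes an inequality of the form $|b(\delta)|\le|\delta|$, which he identifies as the motivation for Mahalanobis matching. He proves a weaker bound, with the mean distance between random pairs on the right, for matching with replacement. For multivariate matching without replacement we know of no earlier finite-sample proof of either bias reduction or variance reduction, even for normal covariates.

**1.3. Results.** The first two results hold for all $1\le n<m$.

- **Bias** (Theorem 3.1, Corollary 3.2). Suppose $Q$ has a density $q$ with $q^{-1/p}$ convex, and both groups are symmetric about their means. Then $|b(\delta)|^2+|\delta-b(\delta)|^2\le|\delta|^2$. The groups need not be ellipsoidal or have related covariances, and the treated covariates may be discrete.
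- **Variance** (Theorem 4.1). Suppose $p\ge2$, both groups are normal with proportional covariances, and $S=\Sigma_c$. Then (1) is at most one for every $\theta$. When $\delta\ne0$ we have $0<\lambda<1$, and (1) is at most $\lambda$ orthogonally to the discriminant. So every linear outcome has mean squared error no larger than under random subsampling.
- **Limits** (Section 5). Bias can grow by any factor for ellipsoidal controls that violate the convexity condition. It can also do so for greedy matching with normal controls and a two-valued treated covariate.

We do not cover a matrix $S$ estimated from the controls being matched.

## 2. MATCHING AND DIRICHLET CELLS

Let $Q$ have a density, and fix distinct treated values $x_1,\dots,x_n$. For $a\in\mathbb R^n$ define
$$\ell_0(y)=\tfrac12|y|^2,\qquad \ell_i(y)=x_i\cdot y+a_i,\qquad \ell=\max_{0\le i\le n}\ell_i,\qquad C_i(a)=\{\ell_i=\ell\}.$$
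These *cells* cover $\mathbb R^p$ and overlap in null sets. For $i\ge1$, the cell $C_i$ is a ball centered at $x_i$ intersected with half-spaces, so it is compact and convex. For $i,k\ge1$, a hyperplane with normal $x_i-x_k$ separates $C_i$ from $C_k$.

Let $\Delta$ be the set of $w\in(0,1)^n$ with $w_0:=1-\sum_{i\ge1}w_i>0$. Let $\mathcal D_k$ be the Dirichlet law on $\Delta$ with density proportional to $w_0^{k-1}$. Put $r=m-n$.

**Lemma 2.1.**

(a) *For each $w\in\Delta$ there is an $a$ with $Q(C_i(a))=w_i$ for all $i$. Up to $Q$-null sets, these cells are the unique minimizers of $\sum_{i\ge1}\int_{E_i}|y-x_i|^2dQ$ over disjoint sets with $Q(E_i)=w_i$. Denote them by $C_i[w]$.*

(b) *There is a function $a$ of the matched controls, not depending on $Q$, such that $(Q(C_i(a)))_{i\ge1}\sim\mathcal D_{r+1}$. Given the matched controls, the unmatched controls are i.i.d. from $Q$ conditioned on $C_0(a)$.*

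(c) *If $w\sim\mathcal D_r$, then $P(Y_{\pi(i)}\in E)=m\,E\,Q(E\cap C_i[w])$ for every Borel set $E$.*

Xu [Xu26] proved that the expected cost of matching a sample to fixed targets equals, after scaling, an expected transport cost with Dirichlet masses. Part (c) is a form of that identity. We claim no novelty for the lemma, but we need part (b) as well and so prove it in the Appendix.

For $x=(x_1,\dots,x_n)$ set
$$F(x)=E\min_\pi\sum_i\tfrac12|x_i-Y_{\pi(i)}|^2,\qquad b_i(x)=x_i-EY_{\pi(i)},\qquad B(x)=\sum_ib_i(x).$$
Write $x+t$ for $(x_1+t,\dots,x_n+t)$. When the $x_i$ are distinct, $\pi$ is almost surely unique, and dominated convergence gives $\nabla_{x_i}F=b_i$. The matched *set* is almost surely unique for every $x$. Hence $B$, and the second moments of the matched and unmatched sums, are continuous in $x$ even where treated values coincide.

## 3. BIAS REDUCTION

**3.1. Convex Control Distributions.**

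**Definition 2.** [Bor75] $Q$ is *convex* if it has a density $q$ such that $q^{-1/p}:\mathbb R^p\to(0,\infty]$ is convex.

Log-concave densities and multivariate $t$ densities give convex distributions, as do their restrictions to convex sets. Borell [Bor75] proved that a convex $Q$ satisfies
$$Q((1-s)E_0+sE_1)\ge\min\{Q(E_0),Q(E_1)\}\tag{2}$$
for nonempty compact sets $E_0,E_1$ and $0<s<1$.

**Theorem 3.1.** *Let $Q$ be convex with finite variance, and let $(Z_1,\dots,Z_n)$ have any joint law with mean zero. Then for all $\delta,\delta'$,*
$$|b(\delta)-b(\delta')|^2\le(\delta-\delta')\cdot(b(\delta)-b(\delta')).\tag{3}$$

Taking $n=1$ covers matching with replacement. Repeating each treated unit $k$ times covers matching with $k$ controls per unit.

**Corollary 3.2.** *Let $Q$ be convex with finite variance.*

(a) *If $Q$ and the law of $(Z_1,\dots,Z_n)$ are symmetric under negation, then*
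$$|b(\delta)|^2+|\delta-b(\delta)|^2\le|\delta|^2 .$$

(b) *If $S$ is diagonal and both laws are invariant under changing the sign of any one covariate, then each coordinate of $b(\delta)$ lies between $0$ and the same coordinate of $\delta$.*

(c) *Suppose the treated units are i.i.d. and the two populations are proportionally ellipsoidal. Let $S$ be $\Sigma_c$, or the treated sample covariance if that is almost surely nonsingular. Then $b(\delta)=\lambda\delta$ with $0\le\lambda\le1$.*

Part (a) also bounds the failure of EPBR. For $\delta\neq0$, write $b(\delta)=\lambda\delta+e$ with $e\perp\delta$. Then (a) says that $0\le\lambda\le1$ and $|e|\le\sqrt{\lambda(1-\lambda)}\,|\delta|$, in every dimension.

*Proof.* (a) Symmetry gives $b(0)=0$. Apply (3) with $\delta'=0$.

(b) Rescale the coordinates so that $S=I$. Let $\delta'$ be $\delta$ with its $k$th coordinate set to zero. By symmetry $b(\delta')_k=0$, so (3) gives $b(\delta)_k^2\le\delta_k\,b(\delta)_k$.

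(c) Choose coordinates in which both centered populations are spherical. Then $b(\delta)$ is fixed by every orthogonal map fixing $\delta$, so it equals $\lambda\delta$, as in [RT92a]. For $S=\Sigma_c$, part (a) gives $\lambda^2\le\lambda$.

For the treated sample covariance, let $\tilde Z$ be $Z$ rotated so that its sample covariance is diagonal. Then $Z$ has the law of $OD\tilde Z$, where $O$ is a uniform orthogonal matrix, $D$ is a uniform diagonal sign matrix, and the three factors are independent. Given $(O,\tilde Z)$, part (b) applies in the basis formed by the columns of $O$. Averaging gives $0\le\delta\cdot b(\delta)\le\delta\cdot\delta$. $\square$

**3.2. Convexity of the Expected Matching Cost.** For a given control sample, the matching cost is a minimum of quadratics in a common shift of the treated units, and is generally not convex. We show that its expectation is convex, with a remainder that controls each treated unit separately.

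**Proposition 3.3.** *Let $Q$ be convex with finite variance, and let the $x_i$ be distinct. For every $t\in\mathbb R^p$,*
$$\sum_i|b_i(x+t)-b_i(x)|^2\le t\cdot(B(x+t)-B(x)).\tag{4}$$

*Proof.* Put $u_i=b_i(x+t)-b_i(x)$. Fix $w\in\Delta$. For $s\in[0,1]$, let $C_i^s$ be the cells with masses $w$ for the configuration $x+st$, and let
$$T_s(w)=\sum_{i\ge1}\int_{C_i^s}|y-x_i-st|^2dQ .$$

Now fix $0<s<1$, and put $M_i=(1-s)C_i^0+sC_i^1$ for $i\ge1$. Translation does not change $x_i-x_k$. The pairs $C_i^0,C_k^0$ and $C_i^1,C_k^1$ are therefore separated by parallel hyperplanes with the same orientation. So a hyperplane separates $M_i$ from $M_k$, and the $M_i$ overlap in null sets.

By (2), $Q(M_i)\ge w_i$. Let $E_i$ be the intersection of $M_i$ with a ball centered at $x_i+st$, with radius chosen so that $Q(E_i)=w_i$.

To bound the cost of $E_i$, take the centers
$$c_0=x_i+su_i,\qquad c_1=x_i+t-(1-s)u_i,$$
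which satisfy $(1-s)c_0+sc_1=x_i+st$. For $0<v<w_i$ and $j=0,1$, let $\rho_j(v)$ be the least radius at which the ball about $c_j$ contains mass $v$ of $C_i^j$. Define $\rho(v)$ in the same way for $E_i$ and the center $x_i+st$.

Applying (2) to the two truncated cells gives $\rho(v)\le(1-s)\rho_0(v)+s\rho_1(v)$. Square this and integrate over $v$:
$$\int_{E_i}|y-x_i-st|^2dQ\le(1-s)\int_{C_i^0}|y-c_0|^2dQ+s\int_{C_i^1}|y-c_1|^2dQ .$$
Put $d_i^j=\int_{C_i^j}(x_i+jt-y)\,dQ$. Expanding the squares and using Lemma 2.1(a),
$$T_s\le(1-s)T_0+sT_1+s(1-s)\sum_i\big(w_i|u_i|^2-2u_i\cdot(d_i^1-d_i^0)\big).$$

Now let $w\sim\mathcal D_r$. By Lemma 2.1(c), we have $mEw_i=1$, $mEd_i^j=b_i(x+jt)$ and $mET_s=2F(x+st)$. Hence
$$F(x+st)\le(1-s)F(x)+sF(x+t)-\tfrac12s(1-s)\sum_i|u_i|^2 .$$
The two sides agree at $s=0$ and at $s=1$. Comparing derivatives at these two points and adding gives (4). $\square$

*Proof of Theorem 3.1.* Let $\beta=(B(x+t)-B(x))/n$. By (4) and Cauchy–Schwarz, $|\beta|^2\le t\cdot\beta$. This extends to all $x$ by continuity. Take $x=Z+\delta'$ and $t=\delta-\delta'$, average over $Z$, and apply Jensen's inequality. $\square$

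## 4. VARIANCE REDUCTION WITH NORMAL COVARIATES

**4.1. Statement.** Suppose both groups are normal with proportional covariances, and $S=\Sigma_c$. In canonical form, $Q=N(0,I)$ and the treated units are i.i.d. $N(\delta,\sigma^2I)$. We will see that $b$ is smooth. Let $\Lambda$ be its Jacobian matrix at $\delta$.

**Theorem 4.1.** *In this model, let $p\ge2$ and $1\le n<m$. For every unit vector $\theta$,*
$$\frac{\operatorname{var}\,\theta\cdot(\bar X_t-\bar X_{mc})}{\operatorname{var}\,\theta\cdot(\bar X_t-\bar X_{rc})}\le\theta'\Lambda\theta\le1 .$$
*If $\delta\ne0$, then $b(\delta)=\lambda\delta$ with $0<\lambda<1$, and $\theta'\Lambda\theta=\lambda$ for $\theta\perp\delta$.*

Put $f(y)=\theta\cdot y$. Let $U$ and $U_0$ be the sums of $f$ over the matched and the unmatched controls, and let $T=U+U_0$. The main step is a correlation inequality.

**Theorem 4.2.** *If $Q=N(0,I)$ and $p\ge2$, then $\operatorname{cov}(U,U_0)\ge0$ for any fixed treated values.*

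We will express this covariance through one function of the cell masses. Section 4.2 bounds the gradient of that function, and Section 4.3 converts the gradient bound into a variance bound. By continuity, we may assume that the $x_i$ are distinct.

**4.2. Geometry of Normal Cells.** Absorb the factor $(2\pi)^{-p/2}$ into Lebesgue and surface measure, so that $Q$ has density $\gamma=e^{-\ell_0}$. We compare $\gamma$ with
$$\nu=e^{-\ell}\le\gamma,$$
which equals $\gamma$ on $C_0$. Put $w_i=\int_{C_i}\gamma$ and $\kappa_i=\int_{C_i}\nu$ for $i\ge1$. We work on the open set $\mathcal A$ of those $a$ for which every $w_i$ is positive.

Let $\Gamma_{ik}=C_i\cap C_k$. On this wall, let $d\varsigma$ be surface measure divided by $|\nabla\ell_i-\nabla\ell_k|$.

On $\mathcal A$, any three cells meet in a set of zero area. Indeed, a hyperplane meets a sphere in zero area because $p\ge2$. If three of the affine functions $\ell_i$ agreed on a hyperplane, one would be a convex combination of the other two, and its cell would be null.

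It follows that wall integrals of continuous functions are continuous in $a$. For continuous $\psi$, $i\ge1$ and $z\in\mathbb R^n$, with the convention $z_0=0$, the coarea formula gives
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\int_{C_i(a+\varepsilon z)}\psi=\sum_{0\le k\le n,\;k\ne i}(z_i-z_k)\int_{\Gamma_{ik}}\psi\,d\varsigma .\tag{5}$$
This is the usual derivative formula of semi-discrete transport; compare [KMT19].

Define symmetric $n\times n$ matrices $G$ and $H$ by letting $(Gz)_i$ and $(Hz)_i$ be the right side of (5) for $\psi=\gamma$ and $\psi=\nu$ respectively. Thus
$$z'Gz=\sum_{k<i}(z_i-z_k)^2\int_{\Gamma_{ik}}\gamma\,d\varsigma .$$
A closed set of zero area cannot disconnect $\mathbb R^p$, so the walls of positive area connect all the cells. Hence $G$ is positive definite. The map $a\mapsto w$ is the gradient of the convex function $\int\ell\,dQ$ and has Jacobian $G$. By Lemma 2.1(a), it is therefore a $C^1$ diffeomorphism from $\mathcal A$ onto $\Delta$.

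Since $\nu\le\gamma$ with equality on each $\Gamma_{i0}$, we have $G-H\succeq0$ and $(G-H)\mathbf 1=0$. Put
$$W=\operatorname{diag}(w),\qquad K=\operatorname{diag}(\kappa)+G-H .$$
Then $K$ is positive definite and $K\mathbf 1=\kappa$.

**Lemma 4.3.** $\;K^{-1}-W^{-1}\preceq G^{-1}\preceq K^{-1}+\mathbf 1\mathbf 1'/w_0$.

*Proof of the upper bound.* The function $\ell$ is jointly convex in $(a,y)$. Marginals of log-concave functions are log-concave [Pré73], so
$$N(a)=\int e^{-\ell}=w_0+\mathbf 1'\kappa$$
is log-concave. Its gradient is $-\kappa$, and by (5) its Hessian is $\operatorname{diag}(\kappa)-H=K-G$. Hence $G\succeq K-\kappa\kappa'/N$. Since $K\mathbf 1=\kappa$, the matrix on the right has the positive definite inverse $K^{-1}+\mathbf 1\mathbf 1'/w_0$. Inverting gives the bound.

*Proof of the lower bound.* Let $a+u\in\mathcal A$ have cells $\tilde C_i$ and masses $\tilde w_i$. Put $\tilde\kappa_i=\int_{\tilde C_i}e^{-\ell_i}$, where $\ell_i$ is still defined using $a$.

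*Step 1.* We claim that
$$\sum_{i\ge1}\Big(\kappa_i\log\frac{\tilde\kappa_i}{\kappa_i}-w_i\log\frac{\tilde w_i}{w_i}\Big)\ge0.\tag{6}$$
We use mass transport within each cell, in the manner of [CE02].

Fix $i\ge1$. By Brenier's theorem [Bre91], there is a convex $\Psi$ whose gradient $y\mapsto y+v(y)$ carries $\gamma/w_i$ on $C_i$ to $\gamma/\tilde w_i$ on $\tilde C_i$. By [McC97], the determinant $J$ of its almost-everywhere Hessian satisfies $\gamma(y+v)J/\tilde w_i=\gamma(y)/w_i$ almost everywhere on $C_i$. The cells are bounded, so $v$ and $\log J$ are bounded. We obtain
$$\log\frac{\tilde w_i}{w_i}\le\log J-y\cdot v,\qquad \tilde\kappa_i=\int_{C_i}e^{-x_i\cdot v}J\,\nu .$$

Integrate the first relation against $\gamma$, and apply Jensen's inequality to the second. With $\eta=\gamma-\nu$, we have $\nabla\eta=-y\gamma+x_i\nu$ on $C_i$. So the $i$th term of (6) is at least $-I_i$, where
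$$I_i=\int_{C_i}(\eta\log J+v\cdot\nabla\eta).$$

The pointwise Laplacian of a convex function is at most its distributional Laplacian, and $\log J\le\operatorname{tr}\nabla^2\Psi-p$. Therefore
$$\int_{C_i}(\zeta\log J+v\cdot\nabla\zeta)\le0$$
for every Lipschitz $\zeta\ge0$ vanishing on $\partial C_i$. Take $\zeta=\eta\min(1,d/\varepsilon)$, where $d=\min_{k\ge1,\,k\ne i}(\ell_i-\ell_k)$. If $n=1$, take $\zeta=\eta$.

Where the minimum defining $d$ is attained at $k$, the fact that $y+v\in\tilde C_i$ gives
$$-v\cdot\nabla d=d(y)-(\ell_i-\ell_k)(y+v)\le d(y)+u_i-u_k .$$
Letting $\varepsilon\downarrow0$ and using the coarea formula,
$$I_i\le\sum_{k\ge1,\,k\ne i}(u_i-u_k)\int_{\Gamma_{ik}}\eta\,d\varsigma=((G-H)u)_i .$$
These bounds sum to zero, which proves (6).

*Step 2.* Take $u=\varepsilon z$. By (5),
$$\tilde\kappa=\kappa+\varepsilon Hz+o(\varepsilon),\qquad \tilde w=w+\varepsilon Gz+o(\varepsilon).$$
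Formula (5) also gives
$$\frac d{d\varepsilon}\sum_{i\ge1}(\tilde\kappa_i-\tilde w_i)=\sum_{0\le k<i}(z_i-z_k)\int_{\Gamma_{ik}(a+\varepsilon z)}(e^{-\ell_i}-e^{-\ell_k})\,d\varsigma=\varepsilon z'Hz+o(\varepsilon),$$
because $\ell_k-\ell_i=\varepsilon(z_i-z_k)$ on the displaced wall. Expanding the logarithms in (6) to second order now yields
$$\sum_i\frac{(Hz)_i^2}{\kappa_i}\le z'Hz+(Gz)'W^{-1}(Gz).\tag{7}$$

*Step 3.* For any $c\in\mathbb R^n$,
$$\begin{aligned}2c'Gz-c'Kc&=\Big[2c'Hz-\sum_i\kappa_ic_i^2\Big]+\big[2c'(G-H)z-c'(G-H)c\big]\\&\le\sum_i\frac{(Hz)_i^2}{\kappa_i}+z'(G-H)z .\end{aligned}$$
Maximize over $c$ and use (7). This gives $(Gz)'K^{-1}(Gz)\le(Gz)'(G^{-1}+W^{-1})(Gz)$ for every $z$. $\square$

Now regard the following as $C^1$ functions of $w\in\Delta$:
$$A_i=\int_{C_i}f\gamma\quad(i\ge1),\qquad h=\frac{\mathbf 1'A}{w_0}.$$
Since $\int f\gamma=0$, the mean of $f$ on $C_0$ is $-h$. Let $V=W-ww'$, so that $V^{-1}=W^{-1}+\mathbf 1\mathbf 1'/w_0$. Cauchy–Schwarz on each cell gives
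$$w_0h^2\le A'V^{-1}A=\sum_{i=0}^n\frac1{w_i}\Big(\int_{C_i}f\gamma\Big)^2\le1.\tag{8}$$
Define $\mathcal E=w_0\,\nabla h'\,V\,\nabla h$, with gradients taken in $w$.

**Lemma 4.4.** $\;0\le\mathcal E\le A\cdot\nabla h\le1/w_0$.

*Proof.* Put $\xi_i=\theta\cdot x_i$ and $e_i=\int_{\Gamma_{i0}}f\gamma\,d\varsigma$. The outward normal of $C_i$ on $\Gamma_{ik}$ points along $\nabla\ell_k-\nabla\ell_i$. Applying the divergence theorem on $C_i$ to the fields $(\gamma-\nu)\theta$ and $\gamma\theta$ gives, respectively,
$$A=K\xi,\qquad A=G\xi-e .$$
By (5), the gradient of $\mathbf 1'A$ in $a$ is $e$. Its gradient in $w$ is therefore $G^{-1}e=(K^{-1}-G^{-1})A$. Hence
$$w_0\nabla h=DA,\qquad\text{where }D=K^{-1}-G^{-1}+\mathbf 1\mathbf 1'/w_0 .$$
Lemma 4.3 says exactly that $0\preceq D\preceq V^{-1}$. This implies $DVD\preceq D\preceq V^{-1}$. Evaluate these three forms at $A$, use (8), and divide by $w_0$. $\square$

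**4.3. A Variance Bound on the Simplex.**

**Lemma 4.5.** *If $w\sim\mathcal D_{r+1}$, then $r\operatorname{var}h\le E\,\mathcal E<\infty$.*

*Proof.* Since $E(1/w_0)=m/r$, both $h^2$ and $\mathcal E$ are integrable. The coordinates $z_i=w_i/w_0$ have density proportional to $(1+\sum z_i)^{-m-1}$, and in them
$$\mathcal E=\sum_iz_i(\partial_{z_i}h)^2+\Big(\sum_iz_i\partial_{z_i}h\Big)^2 .$$

Write $z_i=|\zeta_i|^2$ with $\zeta_i\in\mathbb R^2$, using independent uniform angles. Then $\zeta=\sqrt R\,\omega$, where $\omega$ is uniform on the sphere $S^{2n-1}$ and $R$ is independent of $\omega$, with density $\varrho\propto R^{n-1}(1+R)^{-m-1}$.

Off a finite union of subspaces of codimension two, $|\nabla_\zeta h|^2\le4\mathcal E\le4(1+R)$. So $h$ extends to an even, locally Lipschitz function on $\mathbb R^{2n}$. Moreover,
$$\mathcal E=R(1+R)(\partial_Rh)^2+\frac{|\nabla_\omega h|^2}{4R}.$$

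Split $h=\bar h(R)+u(R,\omega)$, where $\bar h$ is the spherical average. The function $u$ is even with mean zero on each sphere, so it contains only spherical harmonics of degree at least two. Thus $E_\omega|\nabla_\omega u|^2\ge4nE_\omega u^2$, and
$$E\,\mathcal E\ge E\big[R(1+R)\bar h'^2\big]+E\big[R(1+R)(\partial_Ru)^2+nu^2/R\big].\tag{9}$$

Put $\Pi=R(1+R)\varrho$, so that $\Pi'=(n-rR)\varrho$. For the first term of (9) we use the argument of [Cac82]. With $\tilde R$ an independent copy of $R$, Cauchy–Schwarz gives
$$\operatorname{var}\bar h\le\int_0^\infty\bar h'(v)^2\,E\big[(R-\tilde R)1\{\tilde R<v<R\}\big]\,dv=\frac1r\int_0^\infty\bar h'^2\,\Pi .$$

For the second term, fix $\omega$ and integrate by parts:
$$\int_\varepsilon^L\Big[\Pi(\partial_Ru)^2+\Big(\frac nR-r\Big)u^2\varrho\Big]=\int_\varepsilon^L\Pi\Big(\partial_Ru-\frac uR\Big)^2+\Big[\frac{\Pi u^2}R\Big]_\varepsilon^L .$$
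The boundary term at $L$ is nonnegative. The one at $\varepsilon$ tends to zero, since $u^2=O(R)$ near the origin. So the second term of (9) is at least $rEu^2$. Finally, $\operatorname{var}h=\operatorname{var}\bar h+Eu^2$. $\square$

**4.4. Proofs of the Theorems.**

*Proof of Theorem 4.2.* Let $a$ be as in Lemma 2.1(b), and let $w\sim\mathcal D_{r+1}$ be its cell masses. Given the matched controls, $U_0$ has mean $-rh(w)$. Since $U=T-U_0$ and $ET=0$,
$$\operatorname{cov}(U,U_0)=-r\operatorname{cov}(U,h)=-rE(Th)-r^2\operatorname{var}h .\tag{10}$$

To compute $E(Th)$, we use the fact that the law of the cell masses does not depend on $Q$. Let $Q_\varepsilon=N(\varepsilon\theta,I)$ and $w_i^\varepsilon=Q_\varepsilon(C_i(a))$. By Lemma 2.1(b) applied to $Q_\varepsilon$, the expectation
$$E\big[\chi(w^\varepsilon)\,e^{\varepsilon T-m\varepsilon^2/2}\big]$$
does not depend on $\varepsilon$, for any bounded $\chi$.

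Suppose that $\chi$ is also $C^1$, with $\nabla\chi'V\nabla\chi$ bounded. As in (8), the velocity $\dot w^\varepsilon$ satisfies $(\dot w^\varepsilon)'V(w^\varepsilon)^{-1}\dot w^\varepsilon\le1$, and $\dot w^0=A$. So $\chi(w^\varepsilon)$ has bounded derivative, and differentiating at zero gives
$$E(T\chi)=-E(A\cdot\nabla\chi).$$

Apply this to $\chi=h\,g(kw_0)$, where $g$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. This $\chi$ is admissible by (8) and Lemma 4.4, and
$$A\cdot\nabla\chi=g(kw_0)\,A\cdot\nabla h-h^2\,kw_0\,g'(kw_0).$$
Both terms are bounded by a constant multiple of $1/w_0$, uniformly in $k$. Letting $k\to\infty$ gives $E(Th)=-E(A\cdot\nabla h)$. By (10) and Lemmas 4.4 and 4.5,
$$\operatorname{cov}(U,U_0)=rE(A\cdot\nabla h)-r^2\operatorname{var}h\ge r\,(E\,\mathcal E-r\operatorname{var}h)\ge0.\qquad\square$$

*Proof of Theorem 4.1.* Shifting the treated units by $\varepsilon\theta$ has the same effect on matched differences as shifting the controls by $-\varepsilon\theta$. Therefore
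$$b(\delta+\varepsilon\theta)=E\big[(\bar X_t-\bar X_{mc})\,e^{-\varepsilon T-m\varepsilon^2/2}\big].$$
So $b$ is real analytic, and $n\,\theta'\Lambda\theta=E(UT)$. Theorem 4.2 now gives
$$E\operatorname{var}(U\mid X)\le E\operatorname{cov}(U,T\mid X)=n\,\theta'\Lambda\theta .\tag{11}$$

It remains to bound the variance due to sampling the treated units. Let
$$F_\varepsilon(x)=\frac{F(x+\varepsilon\theta)-F(x)}{\varepsilon}.$$
Its gradient in $x_i$ is $(b_i(x+\varepsilon\theta)-b_i(x))/\varepsilon$ almost everywhere. The Gaussian Poincaré inequality, followed by (4), gives
$$\operatorname{var}F_\varepsilon(X)\le\sigma^2E|\nabla F_\varepsilon(X)|^2\le\sigma^2n\,\theta\cdot\frac{b(\delta+\varepsilon\theta)-b(\delta)}{\varepsilon}.$$
By (4), $B$ is $n$-Lipschitz along translations, so $F_\varepsilon\to\theta\cdot B$ uniformly. Hence
$$\operatorname{var}(\theta\cdot B(X))\le\sigma^2n\,\theta'\Lambda\theta .$$
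Add this to (11) and divide by $n^2$. The matched variance is at most $(1+\sigma^2)\theta'\Lambda\theta/n$, while the variance under random subsampling is $(1+\sigma^2)/n$. By (3), $\theta'\Lambda\theta\le1$.

Rotation invariance gives $b(\delta)=\lambda(|\delta|)\delta$, so $\theta'\Lambda\theta=\lambda$ for $\theta\perp\delta$. Given $X$, the variable $U$ has no atoms, so (11) forces $\lambda>0$.

Finally, fix a unit vector $\theta$ and consider $t\mapsto t-\theta\cdot b(t\theta)$, the expected matched control mean in direction $\theta$. It is analytic, vanishes at zero, and is nondecreasing by (3). As $t\to\infty$ it tends to the expected mean of the largest $n$ of $m$ standard normals, which is positive. So it is strictly increasing, and $\lambda<1$. $\square$

The bound $\lambda$ is attained at $\sigma=0$. In that case the matching selects the $n$ controls nearest to $\delta$. For $\theta\perp\delta$, reflecting the unmatched controls shows that $\operatorname{cov}(U,U_0)=0$, so (11) is an equality.

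## 5. WHEN MATCHING INCREASES BIAS

**5.1. Ellipsoidal and Discrete Controls.**

**Proposition 5.1.** *Let $p\ge2$, $1\le n<m$ and $M>0$. There are proportionally ellipsoidal populations for which optimal matching with $S=\Sigma_c$ has $\lambda<-M$.*

*Proof.* Let $Q$ be uniform on the sphere of radius $\sqrt p$. Let the treated units be $\delta+\sigma Z_i$, with $Z_i\sim Q$ and $\delta\neq0$. As $\sigma\to0$, the matched set becomes the $n$ controls with the largest $\delta\cdot Y_j$. Their expected mean is $c\,\delta/|\delta|$, where $c>0$ does not depend on $\delta$. So $\lambda\to1-c/|\delta|$. Choose $|\delta|$ small, and then $\sigma$ small. $\square$

**Proposition 5.2.** *Suppose (3) holds for $n=1$, $Z_1=0$ and every $m>1$. Then $Q$ has convex support. If $Q$ has a positive continuous density $q$, then $q^{-2/p}$ is convex.*

*Proof.* The vector $x-b(x)$ is a subgradient of the convex function $\frac12|x|^2-F(x)$. By (3) it is continuous in $x$, so $\nabla F=b$. Again by (3), $b$ is monotone, so $F$ is convex. Also
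$$F(x)=\int_0^\infty Q\{|y-x|>\rho\}^m\rho\,d\rho .$$
As $m\to\infty$, this tends to half the squared distance from $x$ to the support. The limit is convex, so its zero set is convex. In the second case, the substitution $\rho=m^{-1/p}v$ shows that $m^{2/p}F(x)$ tends to a positive constant times $q(x)^{-2/p}$. $\square$

Thus (3) cannot hold at all sample sizes once a binary control covariate enters the distance. If discrete covariates are instead matched exactly, Theorem 3.1 applies within each stratum that has enough controls and a convex conditional distribution.

**5.2. Greedy Matching.** Greedy matching takes the treated units in random order and gives each the nearest unused control. In the simulations of [GR93] it balanced covariates about as well as optimal matching. Nevertheless, it does not share the guarantee of Corollary 3.2.

**Proposition 5.3.** *Let $p=1$ and $Q=N(0,1)$. Let the treated units be i.i.d., equal to $\delta\pm\frac12$ with equal probabilities. For every $M>0$ there are $\tau\in(0,1)$ and $\delta>0$ such that the bias of greedy matching converges to a number below $-M\delta$ as $m\to\infty$ with $n/m\to\tau$. The bias of optimal matching always lies in $[0,\delta]$.*

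*Proof.* The last statement is Corollary 3.2(a). Put $x_\pm=\delta\pm\frac12$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Take $\tau$ so large that $L=\Phi^{-1}((1+\tau)/2)>1$, and take $\delta$ small.

Almost surely, the empirical distribution function of the controls converges uniformly to $\Phi$. Also, each type makes up $sm/2+o(m)$ of the first $sm$ treated units, uniformly in $s$.

While an unused control remains between $x_-$ and $x_+$, the two types do not compete. Each uses up an interval centered at its own location, of mass $s/2+o(1)$. The two intervals therefore meet at $z+o(1)$, where $z=z(\delta)$ is the unique solution of
$$\Phi(z)-\Phi(2x_--z)=\Phi(2x_+-z)-\Phi(z).$$
Here $z(0)=0$ and $z'(0)=2\phi(1)/(\phi(0)+\phi(1))>0$. Since $L>1$, the meeting occurs before the treated units run out.

From then on, the used controls form a single block. Each type extends its own end of the block, as long as the midpoint of the two adjacent unused controls lies in $(x_-,x_+)$. During that time the ends are $\Phi^{-1}(\Phi(z)\pm s/2)+o(1)$. For small $\delta$ their midpoint stays near zero for all $s\le\tau$, so this description holds to the end.

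The matched mean has bounded second moment, since $\bar X_{mc}^2\le n^{-1}\sum_jY_j^2$. Hence
$$E\bar X_{mc}\to\frac1\tau\int_{\Phi(z)-\tau/2}^{\Phi(z)+\tau/2}\Phi^{-1}(v)\,dv .$$
The limit vanishes at $\delta=0$, and its derivative there is $2L\phi(0)z'(0)/\tau$. This exceeds $M+1$ when $\tau$ is close to one. Now take $\delta>0$ small. $\square$

## 6. FURTHER QUESTIONS

**Problem 1.** In the normal model, do the bounds $0\le\lambda\le1$ and Theorem 4.1 persist when $S$ is the sample covariance of the controls being matched? Lemma 2.1 does not apply to that distance.

**Problem 2.** The treated distribution in Proposition 5.3 has two modes. Does greedy matching satisfy $0\le\lambda\le1$ when both groups are normal with proportional covariances?

**Problem 3.** For which non-normal log-concave controls does Theorem 4.2 hold?

## 7. APPENDIX

**7.1. Proof of Lemma 2.1.** Call an assignment of points to the labels $0,\dots,n$ *tight* if each point lies in the cell of its label. Label $0$ stands for "unmatched". For $i\ge1$, the difference $\ell_i-\ell_0$ is a constant minus $\frac12|y-x_i|^2$. So, for prescribed label counts or masses, minimizing squared distance is the same as maximizing the total of $\ell_{\text{label}}(y)$. A tight assignment is therefore optimal, and if one exists, every optimal assignment is tight. The *value* of an assignment will mean its total score computed with $a=0$.

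(a) The concave function $a\mapsto a\cdot w-\int\ell\,dQ$ has gradient $(w_i-Q(C_i(a)))_i$. It tends to $-\infty$ as $|a|\to\infty$, because $w\in\Delta$ and $\int\ell\,dQ\ge\max(0,a_1,\dots,a_n)-\text{const}$. A maximizer gives the required cells. Tightness gives their optimality and uniqueness.

(b) Let $\mathcal J$ be a set of $n$ points. Consider the fractional assignment problem in which each point has mass one and each label receives $n/(n+1)$. Linear programming duality gives an $a=a(\mathcal J)$ for which an optimal solution is tight.

Any $k\ge1$ points of $\mathcal J$ then lie, between them, in at least $k(n+1)/n>k$ cells. In particular, each point lies in at least two cells. By Hall's theorem, for each label $i$ there is a tight bijection from $\mathcal J$ to the other labels. Its value is $a_i$ plus a quantity independent of $i$, where $a_0=0$. Thus each $a_i(\mathcal J)$ is a difference of optimal values. It is a continuous function of the points and does not involve $Q$.

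Now draw $M\ge n$ points from $Q$. Almost surely, for every $n$-subset $\mathcal J$, each remaining point lies in exactly one cell of $a(\mathcal J)$. Let $k(\mathcal J)=(k_0,\dots,k_n)$ count the remaining points by cell.

For each label $i$, there is a tight assignment of all $M$ points with $k_i$ points at label $i$ and $k_j+1$ points at every other label $j$. Its value is again $a_i$ plus a quantity independent of $i$. So, for the given sample, $k(\mathcal J)$ determines $a(\mathcal J)$. This in turn determines $\mathcal J$, as the set of points lying in two or more cells.

There are $\binom Mn$ subsets and $\binom Mn$ possible count vectors, so $\mathcal J\mapsto k(\mathcal J)$ is a bijection. Related bijections appear in [SZ93, LS20].

By exchangeability, the count vector of the first $n$ points is uniform. Their cell masses therefore satisfy
$$E\prod_{i=0}^nw_i^{k_i}=\frac{n!\,\prod_ik_i!}{(n+\sum_ik_i)!}$$
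for all $k$. These are the moments of $\mathcal D_1$.

Take $M=m$. Exactly one subset has count vector $(r,0,\dots,0)$, and by tightness it is the matched set. So the first $n$ controls are the matched ones precisely when all the others fall in $C_0$. Given the first $n$ controls, this has probability $w_0^r$. Both claims of (b) follow.

(c) Apply the argument of (b) to $Y_1,\dots,Y_{m-1}$. It gives a matched set $\mathcal J$ and cells with masses $w\sim\mathcal D_r$. Leave-one-out cells of this kind also appear in [Ndi25].

If $Y_m\in C_i$, give it label $i$, assign $\mathcal J$ tightly to the other labels, and give every remaining control label $0$. This assignment is tight and uses each nonzero label once. Hence, almost surely, $\pi(i)=m$ if and only if $Y_m\in C_i$. Exchangeability of the $m$ controls gives (c). $\square$
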